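\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hgt}{\operatorname{ht}}

\title{Exact Information Design in a Forest Is Intractable with Three States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian persuasion of binary-action receivers arranged in a forest, where each receiver sees the signals of his descendants. With two states of nature and a modular or symmetric sender's utility, Zabarnyi (2026) computes the sender's optimal value exactly in polynomial time, and asks whether this extends to more states. We show that it fails for three states, even when the forest is a single chain and the sender simply counts adopters. In this case, computing the optimal value to within an additive error given in binary is PSPACE-hard, and polynomial space suffices. Moreover, the optimal value of an instance with $n$ receivers and $O(n)$-bit numbers can be a fraction with $2^{\Omega(n)}$ bits, so unconditionally no polynomial-time algorithm can print it. Both lower bounds need deep hierarchies: for forests of bounded depth, we give an exact polynomial-time algorithm for modular and symmetric utilities with any number of states. Finally, we settle a question about explicit representations from the same paper. Already with two states, there are chains on which every scheme maximizing the expected number of adopters induces at least $2^{n/3}$ joint posteriors.
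\end{abstract}

\section{Introduction}
When managers can read whatever their subordinates were told, a sender cannot address them separately. Zabarnyi~\cite{Z} showed that this causes no computational difficulty for two basic classes of objectives. If the state is binary and the hierarchy is a forest, the sender's problem can be solved exactly in polynomial time for modular utilities \cite[Proposition~5]{Z} and for symmetric utilities \cite[Theorem~10]{Z}. We determine how far these two results extend in terms of the number of states and the depth of the forest.

\paragraph{A leading example.} A supplier offers a product to a line of managers, each of whom supervises the previous one. She earns one unit per purchase. The product is either defective or one of two sound versions. Every manager loses from a defective product and gains from a sound one, and he values the two sound versions almost equally. If he valued them exactly equally, the algorithms of~\cite{Z} would apply. We show that the small differences make the supplier's problem PSPACE-hard.

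\paragraph{The model.} We use the model of~\cite{Z} with an arbitrary finite state space. The sender commits to a signaling scheme. Each receiver sees his own signal and those of his descendants in a given forest, and then adopts or rejects. The sender's utility $u(S)$ depends on the set $S$ of adopters, and $V^*$ denotes her optimal expected utility.

\paragraph{The focus.} Two questions are left open in~\cite{Z}, in its concluding section and in its Remark~11, respectively. \textbf{Do the exact algorithms extend beyond two states? With two states, can an optimal scheme always be listed explicitly in polynomial time?} We answer both negatively, using a single chain and $u(S)=|S|$, which is both modular and symmetric. Our constructions start from the following phenomenon.

\begin{example}\label{ex}
The state is good with probability $1/4$ and bad otherwise. Three receivers form a chain. From the least to the most informed, they adopt when the good state has posterior probability at least $1/4$, $1/2$ and $1/6$. It is optimal to tell the first receiver nothing, move the second receiver's belief to $1/2$ or $1/6$, and tell the third nothing more. This yields $9/4$ adopters in expectation. In the good state, the second receiver adopts with probability exactly $1/2$, and Section~\ref{sec:two} shows that every optimal scheme behaves this way. Thus a few receivers can force the sender to toss a coin.
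\end{example}

\paragraph{Overview of results.} Our first main result is that, for three states, a chain and $u(S)=|S|$, computing $V^*$ to within an additive error $\epsilon$ given in binary is PSPACE-hard. Polynomial space suffices for such chains with any number of states (Theorem~\ref{thm:hard}). In contrast, three-state persuasion with this utility is polynomial-time solvable both with private signals~\cite{DX17} and with public signals.\footnote{An optimal public scheme can be supported on the $O(n^2)$ vertices of the subdivision of the belief triangle by the receivers' indifference lines. See~\cite{Xu} for more general results.} The hardness concerns exponentially small $\epsilon$. An additive FPTAS for modular utilities on forests with a constant number of states is given in~\cite{BTXZ}, and our theorem shows that its polynomial dependence on $1/\epsilon$ cannot be replaced by one on $\log(1/\epsilon)$ unless $\mathrm{P}=\mathrm{PSPACE}$.

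Our second main result needs no complexity assumption. In the same three-state setting, $V^*$ can be a fraction with $2^{\Omega(n)}$ bits, although all input numbers have $O(n)$ bits (Theorem~\ref{thm:bits}).

On the positive side, for forests of bounded depth and any number of states, modular and symmetric utilities can be optimized exactly in polynomial time (Theorem~\ref{thm:depth}). The exact problem is therefore easy with two states or with bounded depth, and hard as soon as both restrictions are dropped. We also show that with two states and $u(S)=|S|$, every optimal scheme on a chain may need $2^{n/3}$ joint posteriors (Proposition~\ref{pro:support}).

\paragraph{Our methodology.} We attach a Lagrange multiplier to the imbalance between the two good states and view it as the wealth of a gambler, whose final payoff is the absolute value of her wealth. The key Lemma~\ref{lem:block} shows that four receivers can offer this gambler any two-outcome gamble at any price. With suitably priced fair gambles, she effectively tries to steer her wealth to a multiple of an integer $M$. A fair gamble whose two outcomes are congruent modulo $M$ then acts as a deterministic move, which lets us encode a quantified subset-sum game. The lemma is an exact identity, and it also lets us iterate quadratic rational maps. This gives the second main result.

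\subsection{Related Work}
Bayesian persuasion is due to Kamenica and Gentzkow~\cite{KG}, and the binary-action multi-receiver model to Arieli and Babichenko~\cite{AB}. Dughmi and Xu~\cite{DX17} extended the tractable symmetric and supermodular cases of private persuasion from two states to many. Hierarchies of receivers are studied in~\cite{BFK,CGX,BTXZ,Z}. The hardness results of~\cite{CGX,BTXZ,Z} use either hierarchies that are not forests or utilities that are neither modular nor symmetric. We know of no earlier hardness result for these utilities on forests with a constant number of states. Our bounded-depth algorithm builds on two ideas of~\cite{Z}: refining signals from the roots down, and summarizing a subtree by a posterior and a count.

A chain can be read as dynamic persuasion about a fixed state, and Lemma~\ref{lem:rec} is a form of the iterated concavification used in dynamic persuasion, for example by Ely~\cite{Ely}. When all gambles are free coin tosses, our gambler's value is a Khintchine constant $\E|\sum_i\pm s_i|$. Dughmi and Xu~\cite{DX16} used these constants to prove \#P-hardness for one receiver and exponentially many states. Replacing universal quantifiers by coins goes back to Papadimitriou~\cite{Pap}, and Haase and Kiefer~\cite{HK} applied it to quantified subset sum to prove hardness for Markov decision processes. The height inequality in Fact~\ref{fact:height} is standard in arithmetic dynamics~\cite{Sil}.

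\subsection{Paper Outline}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:two} treats two states. Section~\ref{sec:three} proves the key lemma and the two main results. Section~\ref{sec:depth} treats bounded depth, and Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:prelim}
The state $\omega$ is drawn from a full-support prior $\mu$ on a set $\Omega$ of size $d\ge2$. Receiver $i\in[n]$ has a \emph{gain vector} $g_i\in\mathbb{Q}^\Omega$, where $g_i(\omega)$ is his utility from adopting minus his utility from rejecting. He adopts iff his posterior $p_i\in\Delta(\Omega)$ satisfies $g_i\cdot p_i\ge0$. The sender's utility $u$ is a monotone set function. All input numbers are rationals written in binary.

\paragraph{Hierarchies and signaling schemes.} The receivers are the vertices of a rooted forest. Its \emph{depth} $h$ is the largest number of edges on a path from a root to a leaf. A \emph{signaling scheme} maps each state to a distribution over signal profiles. Receiver $i$ observes his own signal and the signals of all his descendants. The \emph{optimal value} $V^*$ is the maximum of $\E[u(S)]$ over schemes.

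\paragraph{Chains.} In a \emph{chain}, we number the receivers so that $i$ observes the signals of $1,\dots,i$. Putting a receiver \emph{in front of} a chain makes him its least informed member. A \emph{counting chain} is an instance whose forest is a chain and whose utility is $u(S)=|S|$.

For $z\in\mathbb{R}_{\ge0}^\Omega$, let $|z|$ be the sum of its coordinates, called its \emph{mass}. Define $V_{n+1}=0$ and
\begin{equation}\label{eq:rec}
V_i(z)=\max\bigl\{|z'|+V_{i+1}(z')+V_{i+1}(z-z'):\ 0\le z'\le z,\ g_i\cdot z'\ge0\bigr\}.
\end{equation}
We call $V_1$ the \emph{value function} of the chain. The next lemma is proved in Appendix~\ref{app:rec}.

\begin{lemma}\label{lem:rec}
In a counting chain, $V^*=V_1(\mu)$, and this number is rational. Each $V_i$ is nonnegative, positively homogeneous and superadditive, hence concave and nondecreasing.
\end{lemma}

\section{Warm-Up: Exponential Support with Two States}\label{sec:two}
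Here $\Omega=\{0,1\}$, beliefs are identified with the probability of state $1$, and receiver $i$ adopts iff $p_i$ is at least a threshold $t_i\in(0,1)$. This is the setting of~\cite{Z}.

\begin{proposition}\label{pro:support}
For every $m$, there is a two-state counting chain with $3m$ receivers and $O(m)$-bit numbers in which every optimal scheme produces at least $2^m$ different sets of adopters with positive probability. In particular, it induces at least $2^m$ joint posteriors.
\end{proposition}

We concatenate rescaled copies of Example~\ref{ex}. All copies can be served optimally at once, so an optimal scheme must toss a fresh coin for each of them.

\begin{proof}
For $j\in[m]$, let $R_j=2^{m+1-j}$. The $j$-th triple of receivers has thresholds $1/(2R_j)$, $1/R_j$ and $1/(3R_j)$, in this order. The prior is $\mu=1/(2R_1)$.

Fix a scheme and let $\E_1$ denote expectation conditional on $\omega=1$. For an event $X$ observable by receiver $i$, Bayes' rule gives $\mu\E_1[\mathbb{I}_X/p_i]=\Pr[X,\,p_i>0]$. Hence, conditional on $\omega=1$, the sequence $1/p_i$ is a supermartingale, and $i$ adopts with unconditional probability $\mu\E_1[\mathbb{I}_{p_i\ge t_i}/p_i]$. Let $r_1,r_2,r_3$ be the values of $1/(R_jp_i)$ in the $j$-th triple. The triple contributes
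\[
\mu R_j\,\E_1\bigl[r_1\mathbb{I}_{r_1\le2}+r_2\mathbb{I}_{r_2\le1}+r_3\mathbb{I}_{r_3\le3}\bigr].
\]
The functions $f_3(r)=\min\{r,3\}$ and $f_2(r)=\min\{2r,(r+3)/2,3\}$ are concave and nondecreasing, and
\[
r\mathbb{I}_{r\le3}\le f_3(r),\qquad r\mathbb{I}_{r\le1}+f_3(r)\le f_2(r),\qquad r\mathbb{I}_{r\le2}+f_2(r)\le9/2.
\]
The second inequality is strict on $(1,3)$, and the third is strict unless $r=2$. By Jensen's inequality, the contribution is at most $9\mu R_j/2$.

Equality requires $r_1=2$ and $r_2\notin(1,3)$ almost surely. It also requires that $f_2(r_2)$ have mean $5/2$ given the observation of the triple's first receiver. The conditional mean of $r_2$ is at most $2$, and $f_2(r)<(r+3)/2$ outside $[1,3]$. So equality forces $r_2$ to be conditionally uniform on $\{1,3\}$.

The $m$ bounds can be attained together. Let $W_j(y)$ be the value function of triples $j,\dots,m$ at the vector with mass $y-1$ on state $0$ and mass $1$ on state $1$, with $W_{m+1}=0$. Splitting $y=2R_j$ evenly into $R_j$ and $3R_j$ gives
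\[
W_j(2R_j)\ge2R_j+\tfrac12\bigl(2R_j+W_{j+1}(R_j)\bigr)+\tfrac12\bigl(3R_j+W_{j+1}(3R_j)\bigr)\ge\tfrac92R_j+W_{j+1}(R_j).
\]
Since $R_j=2R_{j+1}$, we get $V^*=\mu W_1(2R_1)\ge\sum_j9\mu R_j/2$. Thus every optimal scheme meets all the bounds. Conditional on $\omega=1$, the actions of the $m$ middle receivers are then independent fair bits.
\end{proof}

\section{The Three-State Case}\label{sec:three}
Let $\Omega=\{0,+,-\}$. We call state $0$ \emph{bad} and the other two \emph{good}. For $y\ge1$ and $|x|\le1$, we write $(y,x)$ for the vector with coordinates $\bigl(y-1,\frac{1+x}2,\frac{1-x}2\bigr)$, whose mass is $y$. The \emph{receiver with line} $\ell(x)=\rho+\beta x$ has gain vector $(-1,\rho-1+\beta,\rho-1-\beta)$. He adopts at $(y,x)$ iff $y\le\ell(x)$. All receivers in this section have this form.

Suppose that putting a receiver with line $\ell$ in front of a chain changes its value function from $V$ to $V'$. Two rules follow from~\eqref{eq:rec}.
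\begin{itemize}
\item[(R1)] $V'\ge V$ everywhere, and $V'(y,x)\ge y+V(y,x)$ when $y\le\ell(x)$.
\item[(R2)] Let $A\ge0$. If the affine function $C+Ay-wx$ is at least $V$ everywhere, and at least $y+V$ when $y\le\ell(x)$, then it is at least $V'$ everywhere.
\end{itemize}
For (R2), extend the affine function linearly to $\mathbb{R}^\Omega_{\ge0}$ and apply the hypotheses to $z'$ and $z-z'$. The only vectors that are not multiples of some $(y,x)$ are supported on the bad state. There nobody adopts, $V=0$, and the extension is nonnegative.

We say that $V$ has \emph{transform $H$ at level $Y$} if, for every $w\in\mathbb{R}$,
\[
H(w)=\sup_{y\ge1,\,|x|\le1}\bigl(V(y,x)+wx\bigr)
\]
and the supremum is attained with $y=Y$. Such an $H$ is convex and $1$-Lipschitz, and every maximizing $x$ is a subgradient of $H$ at $w$. The empty chain has transform $|w|$ at level $1$.

A \emph{gamble} $(p,a,b,c)$, with $0<p\le1/2$, consists of a \emph{price} $c$ and a random \emph{outcome} $Z$ that equals $a$ with probability $p$ and $b$ otherwise. It is \emph{$B$-bounded} if $1/p,|a|,|b|,|c|\le B$. Given a \emph{scale} $R$ and a number $\delta>0$, put
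\begin{gather*}
l=\frac{(2-3p)R-\delta c}{4(1-p)},\qquad e=pR+(1-p)l,\\
A_0=\frac{2+p}{2-p},\qquad\beta=\frac{\delta a}{1+A_0},\qquad\gamma=\frac{\delta(b-a)}{3-A_0}.
\end{gather*}
The gamble's \emph{block} consists of four receivers. From the least to the most informed, their lines are
\[
\ell_1(x)=e+\beta x,\qquad\ell_2(x)=l+\gamma x,\qquad\ell_3(x)=\ell_4(x)=R.
\]

\begin{lemma}\label{lem:block}
Consider a $B$-bounded gamble, $R\ge8$ and $0<\delta\le1/(100B^2)$. Let a chain's value function $V$ have transform $H$ at level $R/8$, and let $\hat V$ be the value function after putting the block in front. Then $\hat V$ has a transform $\hat H$ at level $R$. For every $w$, there are $w_1,w_2$ within $4\delta^2B^2$ of $w+\delta a$ and $w+\delta b$, respectively, such that
\begin{equation}\label{eq:block}
\hat H(w)=2R+\max\bigl\{H(w),\ pH(w_1)+(1-p)H(w_2)-\delta c\bigr\}.
\end{equation}
Suppose further that the second term attains the maximum and that $H$ has derivatives $x_1,x_2$ at $w_1,w_2$. Let $(y,x)$ be the point where the segment from $(R,x_1)$ to $(\ell_2(x_2),x_2)$ meets the line $\ell_1$. Then $x$ is a subgradient of $\hat H$ at $w$.
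\end{lemma}

The sender has two natural options. She can stay at $y=R$ and persuade only the last two receivers. Alternatively, she can discard bad mass until the first receiver adopts, and then split the belief between the lines $\ell_2$ and $\ell_3$. For $\delta=0$, both options earn $2R$. The tilts $\beta$ and $\gamma$ make the second option change the multiplier $w$ by about $\delta Z$.

\begin{proof}
\textbf{Step 1: The geometry.} We have $1<A_0\le5/3$, so $|\beta|\le\delta B/2$ and $|\gamma|\le3\delta B/2$. Also, $l$ is within $\delta B/2$ of the interval $[R/4,R/2]$, so $R-l\ge3$. Using $e-l=p(R-l)\ge3/B$ and $R-e\ge3/2$, we obtain for all $|x|\le1$
\begin{equation}\label{eq:geo}
R/8<\ell_2(x)<\ell_1(x)<R,\qquad3\ell_2(x)\le2R.
\end{equation}

\paragraph{Step 2: Choosing a multiplier.} Fix $w$. For $A\in[0,2]$, set $w_1=w+(1+A)\beta$, $w_2=w_1+(3-A)\gamma$, and
\[
C_1=(2-A)R+H(w_1),\qquad C_2=(3-A)l+H(w_2).
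\]
Substituting the definitions gives
\[
C_1-C_2=(A_0-A)(R-l)+\frac{\delta c}{2-p}+H(w_1)-H(w_2).
\]
The terms after the first total at most $\delta B+3|\gamma|\le6\delta B$ in absolute value. By continuity, some $A$ with $|A-A_0|\le2\delta B$ satisfies $C_1=C_2=:C$. Fix this $A$. At $A_0$, the points $w_1,w_2$ would equal $w+\delta a$ and $w+\delta b$, so they are within $2\delta B(|\beta|+|\gamma|)\le4\delta^2B^2$ of these values.

Let $J=(1+A)e+C$ and write $C=pC_1+(1-p)C_2$. The coefficient of $A$ is $e-pR-(1-p)l=0$, and $e+2pR+3(1-p)l=2R-\delta c$. Hence
\[
J=2R-\delta c+pH(w_1)+(1-p)H(w_2).
\]
It remains to show that $\sup(\hat V+wx)=\max\{2R+H(w),J\}$, attained with $y=R$.

\paragraph{Step 3: The upper bound.} Let $V^{(k)}$ be the value function when only the last $k$ receivers of the block are added. At $z=(y,x)$, a vector $z'$ that is feasible in~\eqref{eq:rec} for the constant line $R$ has mass at most $\min\{y,R\}$. Superadditivity therefore gives $V^{(2)}\le V+2\min\{y,R\}$.

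It follows that $V^{(2)}\le V+2R$ everywhere. When $y\le\ell_2(x)$, we have $y+V^{(2)}\le V+3y\le V+2R$ by~\eqref{eq:geo}. So (R2) gives
\begin{equation}\label{eq:up1}
V^{(3)}\le2R+H(w)-wx.
\end{equation}
Similarly, $V^{(2)}\le V+Ay+(2-A)R\le C_1+Ay-w_1x$ everywhere, and when $y\le\ell_2(x)$,
\[
y+V^{(2)}\le V+Ay+(3-A)(l+\gamma x)\le C_2+Ay-w_1x.
\]
So (R2) gives $V^{(3)}\le C+Ay-w_1x$. When $y\le\ell_1(x)$, this implies
\begin{equation}\label{eq:up2}
y+V^{(3)}\le C+(1+A)(e+\beta x)-w_1x=J-wx.
\end{equation}
Applying (R2) to \eqref{eq:up1} and~\eqref{eq:up2} yields $\hat V+wx\le\max\{2R+H(w),J\}$.

\paragraph{Step 4: The lower bound.} If $(R/8,x)$ attains $H(w)$, then (R1) and monotonicity give $\hat V(R,x)+wx\ge2R+H(w)$.

Next, let $(R/8,x_1)$ and $(R/8,x_2)$ attain $H(w_1)$ and $H(w_2)$. Put $P_1=(R,x_1)$ and $P_2=(\ell_2(x_2),x_2)$. By (R1), monotonicity and~\eqref{eq:geo},
\begin{align*}
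V^{(3)}(P_1)&\ge2R+H(w_1)-w_1x_1=C+AR-w_1x_1,\\
V^{(3)}(P_2)&\ge3\ell_2(x_2)+H(w_2)-w_2x_2=C+A\ell_2(x_2)-w_1x_2.
\end{align*}
By concavity, $V^{(3)}\ge C+Ay-w_1x$ on the segment $P_1P_2$. By~\eqref{eq:geo}, the segment crosses $\ell_1$ at a point $(y,x)$ with $y<R$. At this point,
\[
\hat V(R,x)\ge\hat V(y,x)\ge y+V^{(3)}(y,x)\ge C+(1+A)(e+\beta x)-w_1x=J-wx.
\]
This proves~\eqref{eq:block}. If $J=\hat H(w)$, then this $x$ is a maximizer, which proves the last claim.
\end{proof}

We now concatenate blocks. Suppose that gambles $1,\dots,m$ are offered in order to a gambler who may accept or decline each one. Her payoff is the absolute value of her final wealth, minus the prices she paid. Prices are not deducted from her wealth. Her value from round $j$ on, with wealth $w$, is given by
\[
\Phi_{m+1}(w)=|w|,\qquad\Phi_j(w)=\max\bigl\{\Phi_{j+1}(w),\ \E\Phi_{j+1}(w+Z_j)-c_j\bigr\}.
\]
These functions are convex and $1$-Lipschitz.

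Assume that all gambles are $B$-bounded and $\delta\le1/(100B^2)$. Form the counting chain of their blocks, with block $1$ in front and with block $j$ at scale $R_j=8^{m+1-j}$. By~\eqref{eq:geo}, every receiver has a positive gain in both good states. By Lemma~\ref{lem:block}, the chain of blocks $j,\dots,m$ has a transform $H_j$ at level $R_j$. Put
\[
K_j=2\sum_{i=j}^mR_i,\qquad\Psi_j(w)=\frac{H_j(\delta w)-K_j}{\delta},\qquad\tau=4\delta B^2.
\]

\begin{lemma}\label{lem:sim}
For all $j$ and $w$, $|\Psi_j(w)-\Phi_j(w)|\le m\tau$. For $|x_0|<1$ and the prior $\mu=(R_1,x_0)/R_1$,
\begin{equation}\label{eq:value}
R_1V^*=K_1+\delta\min_w\bigl(\Psi_1(w)-wx_0\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:block}, the $\Psi_j$ obey the recursion of the $\Phi_j$ with each outcome perturbed by at most $\tau$. They are $1$-Lipschitz, so each round adds an error of at most $\tau$. The concave function $x\mapsto V_1(R_1,x)$ has a supergradient at $x_0$, so $V_1(R_1,x_0)=\min_w(H_1(w)-wx_0)$. Lemma~\ref{lem:rec} now gives~\eqref{eq:value}.
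\end{proof}

\subsection{Hardness of the Three-State Case}

\begin{theorem}\label{thm:hard}
Given a three-state counting chain and a rational $\epsilon>0$ in binary, computing $V^*$ to within additive error $\epsilon$ is PSPACE-hard. This holds even if all receivers strictly prefer to reject in state $0$ and strictly prefer to adopt in the other two states. For counting chains with any number of states, the task can be done in polynomial space.
\end{theorem}

We reduce from the following problem.

\begin{fact}[Travers {\cite[Lemma~4]{Tra}}; see also \cite{HK}]
Given natural numbers $s_1,\dots,s_k,T$ in binary, with $k$ even, it is PSPACE-complete to decide whether
\[
\exists\alpha_1\,\forall\alpha_2\cdots\exists\alpha_{k-1}\,\forall\alpha_k\in\{0,1\}:\quad\sum_{i=1}^k\alpha_is_i=T.
\]
\end{fact}

A final series of coins turns the payoff $|w|$ into a parabola minus a periodic penalty. On a parabola, the worth of a fair gamble depends only on its variance, so a fixed price cancels it. Only the penalty then affects the gambler's decisions.

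\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The upper bound is proved in Appendix~\ref{app:space}. For hardness, take an instance of the problem above with $k\ge2$. After doubling all numbers, we may assume that the $s_i$ are even.

\paragraph{Step 1: Constructing the gambles.} Let $M=T+\sum_is_i+2$ and $s_0=\frac12\sum_{i\text{ even}}s_i-T$, where both sums range within $[k]$. Let $N$ be the least positive integer with $\Lambda:=2^{N-1}M\ge1+(k+1)M^2$.

For an integer $s$, the \emph{shift by $s$} is the outcome equal to $s-sM$ with probability $1/M$ and to $s$ otherwise. It has mean zero and is always congruent to $s$ modulo $M$. The \emph{coin of size $s$} is the outcome $\pm s$ with equal probabilities. We offer $m=k+1+N$ gambles.
\begin{itemize}
\item Gamble $1$ is the shift by $s_0$, at price $0$.
\item For odd $i\in[k]$, gamble $i+1$ is the shift by $s_i$. Its price is its variance divided by $2\Lambda$.
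\item For even $i\in[k]$, gamble $i+1$ is the coin of size $s_i/2$, at price $0$.
\item The last $N$ gambles are the coins of sizes $2^rM/2$ for $r=0,\dots,N-1$, at price $0$.
\end{itemize}
All gambles are $\Lambda$-bounded, and the first $k+1$ outcomes are at most $M^2$ in absolute value. By convexity, it is always optimal to accept the free gambles.

\paragraph{Step 2: The periodic penalty.} The sum $U$ of the last $N$ outcomes is uniform on the $2^N$ odd multiples of $M/2$ in $(-\Lambda,\Lambda)$. Let $\varphi(w)$ be the squared distance from $w$ to the nearest multiple of $M$. Then
\begin{equation}\label{eq:par}
\Phi_{k+2}(w)=\E|w+U|=\frac\Lambda2+\frac{w^2-\varphi(w)}{2\Lambda}\qquad\text{for }|w|\le\Lambda.
\end{equation}
Indeed, both sides are continuous, equal $\Lambda/2$ at $0$, and have slope $jM/\Lambda$ wherever $jM$ is the unique nearest multiple of $M$.

\paragraph{Step 3: Solving the gambler's problem.} Put $\varphi_{k+1}=\varphi$. For $i=k,\dots,1$, let
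\[
\varphi_i(w)=\begin{cases}\min\{\varphi_{i+1}(w),\varphi_{i+1}(w+s_i)\}&i\text{ odd},\\[2pt]
\frac12\varphi_{i+1}(w+s_i/2)+\frac12\varphi_{i+1}(w-s_i/2)&i\text{ even},\end{cases}
\]
and let $\varphi_0(w)=\varphi_1(w+s_0)$. All these functions are $M$-periodic. Every outcome satisfies $\E(w+Z)^2=w^2+\operatorname{Var}Z$. Backward induction from~\eqref{eq:par} thus gives, for $i=k+1,\dots,0$,
\[
\Phi_{i+1}(w)=\kappa_i+\frac{w^2-\varphi_i(w)}{2\Lambda}\qquad\text{for }|w|\le1+iM^2.
\]
Here $\kappa_i$ is $\Lambda/2$ plus $1/(2\Lambda)$ times the total variance of the free gambles among $i+1,\dots,k+1$. In particular, $\kappa_0$ is computable in polynomial time.

By construction, $\varphi_0(w)$ is the least value of $\E\varphi(w+\sum_{i=1}^k\alpha_is_i-T)$ when the odd-indexed $\alpha_i$ are chosen adaptively and the even-indexed ones are fair bits. Let $\eta=2^{-k}/\Lambda$.

If the formula is true, then $0\le\varphi_0(w)\le\varphi(w)\le w^2$. So $\Phi_1\ge\kappa_0$ on $[-1,1]$, with equality at $0$. By convexity, $\min_w\Phi_1(w)=\kappa_0$.

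If the formula is false, every strategy misses $T$ with probability at least $2^{-k/2}$. A miss is a nonzero integer of absolute value less than $M$, so its penalty is at least $1$. Hence $\Phi_1(0)\le\kappa_0-2^{-k/2}/(2\Lambda)\le\kappa_0-\eta$.

\paragraph{Step 4: Completing the reduction.} Apply Lemma~\ref{lem:sim} with $B=\Lambda$, $\delta=\eta/(100mB^2)$ and $x_0=0$, so that $m\tau=\eta/25$. The chain has $4m$ receivers and is constructed in polynomial time. The quantity $(R_1V^*-K_1)/\delta$ is at least $\kappa_0-\eta/25$ if the formula is true, and at most $\kappa_0-24\eta/25$ otherwise. Computing $V^*$ to within $\epsilon=\delta\eta/(4R_1)$ therefore decides the formula.
\end{proof}

With two states, an optimal scheme for a symmetric utility has a short sampling procedure \cite[Remark~11]{Z}. With three states, such procedures are unlikely even to exist. Define a \emph{sampler} to be an integer $Q$ in binary, together with a Boolean circuit that maps the state and a uniform seed in $[Q]$ to a signal profile.

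\begin{corollary}
If every three-state counting chain has an optimal scheme with a sampler of size polynomial in the input length, then $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathrm{PP}^{\mathrm{PP}}}$, so the counting hierarchy collapses.
\end{corollary}

\begin{proof}
Guess the sampler. At a given state and seed, each receiver's action is determined by the sign of a weighted count of seeds, so it is computable in $\mathrm{P}^{\mathrm{PP}}$. The sampler's value is a weighted count of these actions, so it is computable in $\mathrm{P}^{\mathrm{PP}^{\mathrm{PP}}}$. Accept if it reaches the lower bound for true formulas in Step~4.
\end{proof}

\subsection{Exponential Length of the Optimal Value}
The \emph{height} of a fraction $X/Y$ in lowest terms is $\hgt(X/Y)=\log_2\max\{|X|,|Y|\}$.

\begin{theorem}\label{thm:bits}
For every large enough $k$, there is a three-state counting chain with $8k+8$ receivers and $O(k)$-bit numbers whose optimal value has height $\Omega(2^k)$.
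\end{theorem}

Lemma~\ref{lem:block} computes each new slope of the transform from two old ones by intersecting lines. We arrange for two consecutive blocks to use the same old slope twice. The new slope is then a quadratic rational function of the old one, and such functions nearly double heights.

\begin{fact}[see {\cite[Chapter~3]{Sil}}]\label{fact:height}
Let $N,D$ be integer polynomials of degree two with no common root and with coefficients at most $2^L$ in absolute value. Then $\hgt(N(x)/D(x))\ge2\hgt(x)-3L-5$ for every rational $x$ with $D(x)\ne0$.
\end{fact}

To verify the constant, homogenize $N$ and $D$, and let $\mathcal R\ne0$ be their resultant. Each of $\mathcal RX^3$ and $\mathcal RY^3$ equals $\lambda_1N+\lambda_2D$ for linear forms $\lambda_1,\lambda_2$. The coefficients of these forms are, up to sign, $3\times3$ minors of the Sylvester matrix, so they are at most $6\cdot2^{3L}$ in absolute value. For coprime $X,Y$, it follows that $\gcd(N,D)$ divides $\mathcal R$ and that $\max\{|N|,|D|\}\ge|\mathcal R|\max\{|X|,|Y|\}^2/(24\cdot2^{3L})$.

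\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $m=2k+2$, $B=30\cdot6^k$ and $\delta=1/(c_0mB^2)$, where $c_0$ is a sufficiently large absolute integer constant. In particular, $m\tau\le10^{-3}$. We choose the gambles from last to first. Note that the slope of $\Psi_j$ at $w$ is the slope of $H_j$ at $\delta w$.

\paragraph{Step 1: The effect of one coin.} Gambles $2,\dots,m$ will be coins at price $-1$. Since $\Psi_{j+1}$ is convex and $1$-Lipschitz and $\tau<1$, the second term in~\eqref{eq:block} always attains the maximum for them.

For such a coin, of size $s$ and at scale $R$, we have $\beta=3\delta s/8$, $\gamma=-4\beta$ and $R-e=e-l=(3R-2\delta)/8$. Let $\sigma=3\delta s/(3R-2\delta)$. Then
\[
R-\ell_1(x_1)=(R-e)(1-\sigma x_1),\qquad\ell_1(x_2)-\ell_2(x_2)=(R-e)(1+5\sigma x_2).
\]
Hence the subgradient given by Lemma~\ref{lem:block} is
\[
F_\sigma(x_1,x_2)=\frac{x_1+x_2+4\sigma x_1x_2}{2+\sigma(5x_2-x_1)}.
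\]
Note that $F_\sigma(x,x)=x$.

\paragraph{Step 2: Iterating quadratic maps.} Say that a function has \emph{shape} $(x,r,t)$ if its slope is $x$ on $[-r,r]$, is $1$ on $[t,\infty)$, and is $-1$ on $(-\infty,-t]$.

The last gamble is a coin of size $3+1/\Delta$, for a positive integer $\Delta$ chosen below. Then $\Psi_m$ has shape $(x^{(0)},2,5)$, where $x^{(0)}=F_\sigma(1,-1)=-2\sigma/(1-3\sigma)$.

Given shape $(x,r,t)$ with $1\le r\le2$ and $t\ge5$, put two coins of size $2t$ in front. Let $\sigma$ and $\sigma'$ be their parameters, in the order in which they are added. After the first is added, the slope is $F_\sigma(1,x)$ within distance $r-\tau$ of $2t$, and $F_\sigma(x,-1)$ within distance $r-\tau$ of $-2t$. After the second is added, the shape is $(Q(x),r-2\tau,6t)$, where
\[
Q(x)=F_{\sigma'}\bigl(F_\sigma(1,x),F_\sigma(x,-1)\bigr).
\]
Do this $k$ times, obtaining central slopes $x^{(1)},\dots,x^{(k)}$. Then $\Psi_2$ has shape $(x^{(k)},1,t^*)$, where $t^*=5\cdot6^k$. The same induction with $\sigma=\sigma'=\tau=0$ shows that $\Phi_2$ has shape $(0,1,t^*)$. By Lemma~\ref{lem:sim}, $|x^{(k)}|\le10^{-3}$.

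\paragraph{Step 3: The heights double.} Write $F_\sigma(1,x)=n_1/d_1$ and $F_\sigma(x,-1)=n_2/d_2$, where
\begin{gather*}
n_1=1+(1+4\sigma)x,\qquad d_1=2-\sigma+5\sigma x,\\
n_2=-1+(1-4\sigma)x,\qquad d_2=2-5\sigma-\sigma x.
\end{gather*}
Then $Q=N/D$, with $N=n_1d_2+n_2d_1+4\sigma'n_1n_2$ and $D=2d_1d_2+\sigma'(5n_2d_1-n_1d_2)$. As $c_0\to\infty$, we have $\sigma\to0$ and $\sigma'/\sigma\to1/8$, uniformly in $k$ and in the iteration. In this limit, coefficient by coefficient,
\[
\sigma N(\xi/\sigma)\to4\xi+\tfrac92\xi^2,\qquad D(\xi/\sigma)\to8+17\xi-\tfrac{27}4\xi^2.
\]
The roots $0$ and $-8/9$ of the first limit are not roots of the second. So, for $c_0$ large enough, $N$ and $D$ are quadratics with no common root.

Their coefficients have $O(k)$ bits and do not depend on $\Delta$. After clearing denominators, Fact~\ref{fact:height} gives $\hgt(x^{(j+1)})\ge2\hgt(x^{(j)})-C$ for some $C=O(k)$ that is independent of $\Delta$. Also, $x^{(0)}$ is an invertible linear-fractional function of $\Delta$ with $O(k)$-bit coefficients. So some $O(k)$-bit integer $\Delta$ makes $\hgt(x^{(0)})\ge C+1$. With this choice, $\hgt(x^{(k)})\ge2^k$.

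\paragraph{Step 4: Reading the slope from optimal values.} For $v\in\{-\frac12,\frac12\}$, let gamble $1$ have $p=1/4$, $a=6t^*$, $b=-2t^*$ and price $c=\E\Phi_2(v+Z)-\Phi_2(v)$. This gamble is $B$-bounded, and $c$ has $O(k)$ bits. The function $\Psi_2$ does not depend on $v$. By the shape of $\Phi_2$,
\[
\Phi_1(w)=\Phi_2(0)+\max\{0,(v-w)/2\}\qquad\text{for }|w|\le1.
\]

Consider $\Psi_1$ at a point of $(-1,1)$. If the first term in~\eqref{eq:block} attains the maximum, then $x^{(k)}$ is a subgradient there. If the second does, then Lemma~\ref{lem:block} with $x_1=1$ and $x_2=-1$ gives a subgradient $x^\circ$ that does not depend on the point. So $\Psi_1$ has at most these two slopes on $(-1,1)$.

Since $\Psi_1$ is convex and within $10^{-3}$ of $\Phi_1$, its subgradients at $v-\frac14$ and $v+\frac14$ are within $0.01$ of $-\frac12$ and $0$, respectively. Hence $\Psi_1$ has a kink at some $w_v\in[v-\frac14,v+\frac14]$, with slope $x^\circ\le-0.49$ on its left and slope $x^{(k)}$ on its right. On the right the second term cannot attain the maximum, so $\Psi_1(w_v)=\Psi_2(w_v)$.

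For $x_0\in\{-\frac15,-\frac25\}$, the minimum in~\eqref{eq:value} is attained at this kink. Thus
\[
R_1V^*=K_1+\delta\bigl(\Psi_2(w_v)-w_vx_0\bigr).
\]
The optimal values for the two choices of $x_0$ determine $w_v$ and $\Psi_2(w_v)$. Doing this for both choices of $v$ determines
\[
x^{(k)}=\frac{\Psi_2(w_{1/2})-\Psi_2(w_{-1/2})}{w_{1/2}-w_{-1/2}}.
\]
So $x^{(k)}$ is obtained by $O(1)$ arithmetic operations from $O(k)$-bit numbers and the optimal values of four instances. One of these four values must have height $\Omega(2^k)$.
\end{proof}

\section{Tractability of the Bounded-Depth Case}\label{sec:depth}
We now show that the lower bounds of Section~\ref{sec:three} need deep hierarchies.

\begin{theorem}\label{thm:depth}
Consider a forest of depth $h$, $d$ states, and a utility $u(S)=f(|S|)+\sum_{i\in S}\lambda_i$, with $f$ nondecreasing and $\lambda_i\ge0$. Then $V^*$ and a sampling procedure for an optimal scheme can be computed exactly in time polynomial in the input length and $d^{2^h}$.
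\end{theorem}

The proof replaces the common grid of \cite[Lemma~3]{Z} by a grid that grows along each path of the forest. It then uses network flows to add up the adopters in sibling subtrees.

\begin{proof}
Add a dummy receiver $0$ above all roots. He observes the state and all signals, and he never adopts. Let $P_0$ consist of the $d$ point masses $\mathbf e_\omega$. For a child $i$ of $j$, let $P_i$ consist of $P_j$ and all points where the hyperplane $g_i\cdot p=0$ meets a segment between two points of $P_j$ lying strictly on opposite sides of it. Then $|P_i|\le|P_j|^2$. So each $P_i$ has at most $d^{2^{h+1}}$ points, and their bit length is at most $2^h$ times a polynomial in the input length.

\paragraph{Step 1: Discretizing.} We claim that any scheme can be changed, without loss, so that $p_i\in P_i$ for every $i$. First replace each signal by its receiver's action. Each receiver's information becomes coarser but still includes his former action, so every adopter still adopts. The scheme is now finite.

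Process the receivers from the top down. Let $i$ have parent $j$, with $p_j\in P_j$ always. For each observation $o$ of $i$, let $\nu$ be the law of $p_j$ given $o$. Its mean is $p_i$. If $i$ rejects at $o$, write $\nu$ as a mixture of point masses. If he adopts, write it as a mixture of vertices of the polytope of distributions on $P_j$ whose mean $p$ satisfies $g_i\cdot p\ge0$. Each vertex is a point mass, or has two atoms and its mean on the hyperplane. So every component has its mean in $P_i$.

Given $(o,p_j)$, draw the component by Bayes' rule with fresh randomness, and append it to $i$'s signal. The ancestors of $i$ already know $o$ and $p_j$, so their posteriors do not change. Nobody else besides $i$ sees the new signal. The posterior of $i$ becomes the mean of the component, and he adopts whenever he did before. This proves the claim.

\paragraph{Step 2: The linear program.} The \emph{type} of $j$ is the pair $\theta=(q,\kappa)\in P_j\times\{0,\dots,n\}$ of his posterior and the number of adopters in his subtree, himself included. Let $a_j(q)\in\{0,1\}$ be his action at $q$. We use a variable $x_{j,\theta}\ge0$ for the probability of each type.

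Let $i_1,\dots,i_s$ be the children of $j$. Form a network on $\{0,\dots,s\}\times\{0,\dots,n\}$. For every type $\theta'=(q',\kappa')$ of $i_r$, it has arcs labeled $(i_r,\theta')$ from $(r-1,b)$ to $(r,b+\kappa')$, for all $b\le n-\kappa'$. For each type $\theta=(q,\kappa)$ of $j$, we require a flow of value $x_{j,\theta}$ from $(0,a_j(q))$ to $(s,\kappa)$. For a leaf, this means that $x_{j,\theta}=0$ unless $\kappa=a_j(q)$. Let $y^i_{\theta\theta'}$ be the total amount of this flow on arcs labeled $(i,\theta')$. For every receiver $i$, every type $\theta'=(q',\kappa')$ of $i$, and every state $\omega$, we require
\[
\sum_\theta y^i_{\theta\theta'}=x_{i,\theta'},\qquad\sum_{\theta=(q,\kappa)}y^i_{\theta\theta'}\,q=x_{i,\theta'}\,q',\qquad\sum_\kappa x_{0,(\mathbf e_\omega,\kappa)}=\mu(\omega).
\]
We maximize $\sum_{q,\kappa}f(\kappa)x_{0,(q,\kappa)}+\sum_{i\ge1}\lambda_i\sum_{q,\kappa}a_i(q)x_{i,(q,\kappa)}$. The size of this program is polynomial in the input length and $d^{2^h}$.

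\paragraph{Step 3: Correctness.} A scheme from Step~1 gives a feasible solution with the same value. The children's types trace a path in the network. The second constraint holds because both $i$ and his parent can compute $i$'s type, so both sides equal the vector $(\Pr[\omega,\ i\text{ has type }\theta'])_\omega$.

Conversely, take a feasible solution. In state $\omega$, give receiver $0$ the type $(\mathbf e_\omega,\kappa)$ with probability $x_{0,(\mathbf e_\omega,\kappa)}/\mu(\omega)$. Given the type of $j$, draw his children's types by following a random path through the corresponding flow, using fresh randomness. Send each receiver his type.

Given the type of $j$, the types of all his descendants are independent of the state. By induction from the top, the first constraint shows that $i$ has type $\theta'=(q',\kappa')$ with probability $x_{i,\theta'}$. The second shows that the law of the state given this type is $q'$. Hence $q'$ is his posterior, the counts are correct, and the scheme's value equals the objective.
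\end{proof}

\section{Conclusions and Future Work}\label{sec:end}
Exact polynomial-time optimization of modular and symmetric utilities on forests is possible with two states or with bounded depth. It is impossible with three states and unbounded depth, even for counting chains.

Several questions remain. Our polynomial-space algorithm covers only chains, and we do not know whether branching makes the three-state problem harder than PSPACE. The running time in Theorem~\ref{thm:depth} is doubly exponential in the depth, whereas for chains the linear program in Appendix~\ref{app:rec} is singly exponential. It is open which dependence is right for trees with three states. Finally, our hard instances use exponentially small priors and nearly identical good states. It would be interesting to know the complexity of high-precision optimization when all instance data are written in unary.

\begin{thebibliography}{99}
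\bibitem{AB} I. Arieli and Y. Babichenko. Private Bayesian persuasion. \emph{Journal of Economic Theory}, 182:185--217, 2019.
\bibitem{BTXZ} Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi. Multi-channel Bayesian persuasion. In \emph{ITCS}, 2022. arXiv:2111.09789.
\bibitem{BFK} B. Brooks, A. Frankel, and E. Kamenica. Information hierarchies. \emph{Econometrica}, 90(5):2187--2214, 2022.
\bibitem{CGX} O. Candogan, Y. Guo, and H. Xu. On information design with spillovers. SSRN 3537289, 2020.
\bibitem{DX16} S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. In \emph{STOC}, pages 412--425, 2016.
\bibitem{DX17} S. Dughmi and H. Xu. Algorithmic persuasion with no externalities. In \emph{EC}, pages 351--368, 2017.
\bibitem{Ely} J. C. Ely. Beeps. \emph{American Economic Review}, 107(1):31--53, 2017.
\bibitem{HK} C. Haase and S. Kiefer. The odds of staying on budget. In \emph{ICALP}, 2015. arXiv:1409.8228.
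\bibitem{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.
\bibitem{Pap} C. H. Papadimitriou. Games against nature. \emph{Journal of Computer and System Sciences}, 31(2):288--301, 1985.
\bibitem{Sil} J. H. Silverman. \emph{The Arithmetic of Dynamical Systems}. Springer, 2007.
\bibitem{Tra} S. Travers. The complexity of membership problems for circuits over sets of integers. \emph{Theoretical Computer Science}, 369:211--229, 2006.
\bibitem{Xu} H. Xu. On the tractability of public persuasion with no externalities. In \emph{SODA}, pages 2708--2727, 2020.
\bibitem{Z} K. Zabarnyi. Designing information in a forest: Algorithmic aspects. arXiv:2611.16327, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}
Unrolling~\eqref{eq:rec} expresses $V_1(z)$ as the following linear program. Each binary string $a$ of length at most $n$ has a vector $z_a\ge0$, with $z_\emptyset=z$ and $z_a=z_{a0}+z_{a1}$. Each string $a$ of length $i$ that ends in $1$ must satisfy $g_i\cdot z_a\ge0$. The objective is the total mass of the strings ending in $1$. The program is feasible and bounded, so its value is rational when $z$ is. Feasible solutions can be scaled and added, which gives homogeneity and superadditivity. The same holds for every $V_i$.

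Given a scheme, let $z_a(\omega)$ be the probability that the state is $\omega$ and the first receivers' actions are $a$. Receiver $i$ can compute the actions of $1,\dots,i$. Averaging $g_i\cdot p_i\ge0$ over the event that these actions equal a string $a$ ending in $1$ gives $g_i\cdot z_a\ge0$. The objective equals the expected number of adopters, so $V^*\le V_1(\mu)$.

Conversely, take an optimal solution for $z=\mu$. In state $\omega$, draw $a\in\{0,1\}^n$ with probability $z_a(\omega)/\mu(\omega)$ and send $a_i$ to receiver $i$. His posterior is proportional to $z_{a_1\cdots a_i}$, so he adopts whenever $a_i=1$. Hence $V^*\ge V_1(\mu)$. \qed

\section{Proof of the Upper Bound in Theorem~\ref{thm:hard}}\label{app:space}
Scale the gain vectors to have integer entries, and let $\Gamma$ bound their absolute values. Let $\zeta>0$ be a rational with $\mu\in\zeta\mathbb{Z}^\Omega$. Define $\tilde V_i$ on nonnegative vectors in $\zeta\mathbb{Z}^\Omega$ by restricting $z'$ in~\eqref{eq:rec} to this grid. Then $\tilde V_i\le V_i$. Depth-first evaluation computes $\tilde V_1(\mu)$ in space polynomial in the input length and the bit length of $\zeta$.

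Let $C_i=(2\Gamma+4)^{n+1-i}-1$. We claim that
\[
V_i(z)\le\tilde V_i(\tilde z)+C_i\xi
\]
whenever $z\ge0$, $\tilde z\ge0$ is on the grid, $\xi\ge d\zeta$, and $\sum_\omega\max\{z(\omega)-\tilde z(\omega),0\}\le\xi$. This is clear for $i=n+1$.

For $i\le n$, let $z'$ be optimal for $V_i(z)$. Round the coordinatewise minimum of $z'$ and $\tilde z$ down to the grid. This removes mass at most $2\xi$ from $z'$, so the gain of receiver $i$ is at least $-2\Gamma\xi$. Remove further mass from states of negative gain, in units of $\zeta$, until his gain is nonnegative. Each unit raises the gain by at least $\zeta$. The resulting vector $\tilde z'\le z'$ is feasible for $\tilde V_i(\tilde z)$, and $|z'-\tilde z'|\le(2\Gamma+3)\xi$. Moreover, $(z-z')-(\tilde z-\tilde z')\le z-\tilde z$ coordinatewise. Applying the induction hypothesis to both branches gives
\[
V_i(z)-\tilde V_i(\tilde z)\le(1+C_{i+1})(2\Gamma+3)\xi+C_{i+1}\xi=C_i\xi.
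\]

Taking $z=\tilde z=\mu$ and $\xi=d\zeta$ shows that $0\le V^*-\tilde V_1(\mu)\le(2\Gamma+4)^nd\zeta$. This is at most $\epsilon$ for some $\zeta$ of polynomial bit length. \qed

\end{document}
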